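# Storage Versus Rejection in the Generation of Uniform Points

Claude

*Autonomous unpublished manuscript*

## Abstract — Zusammenfassung

**Storage Versus Rejection in the Generation of Uniform Points.** We study exact generators for the uniform distribution on a set $A\subseteq[0,1]^d$, $d\ge2$, that use a stored directory and tests "$x\in A$". Let $0<\lambda\le\log2$. For convex sets of volume $|A|\ge(2d)^{-d}$, the worst-case number of bits needed to specify a cover of volume at most $e^\lambda|A|$ is $(d/(2\lambda))^{(d-1)/2}$, up to a factor polynomial in $d$ alone. If computation is free, the same number is necessary and sufficient for avoiding all tests with probability $e^{-\lambda}$. In fixed dimension, a second construction attains the optimal exponent for convex sets with bounded expected time per iteration, set-up excluded. It extends to all compact sets of positive volume, with an additional error term.

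**Speicherbedarf und Verwerfung bei der Erzeugung gleichverteilter Punkte.** Für konvexe Mengen $A\subseteq[0,1]^d$ mit $d\ge2$ und $|A|\ge(2d)^{-d}$ bestimmen wir bis auf einen in $d$ polynomialen Faktor, wie viele Bits im ungünstigsten Fall für eine Überdeckung vom Volumen höchstens $e^\lambda|A|$, $0<\lambda\le\log2$, nötig sind. Bei fester Dimension verfeinern wir außerdem die Gittermethode für kompakte Mengen.

## 1. Introduction

A rejection algorithm can trade memory for accuracy: the more it has stored about the target set $A$, the less often it has to test a candidate point. In the grid method of Devroye (1986a), one stores the cells of an $n$-cell grid that meet $A$. He proved that for compact $A$ of positive volume, their union $C_n$ satisfies $|C_n|/|A|\to1$ as the cells shrink. For convex subsets of the unit square, he bounded both $|C_n|/|A|-1$ and the expected number of tests by $8/(|A|\sqrt n)$. We ask how much can be achieved with a given amount of storage, and treat three questions:

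1. How can the grid directory of a compact set be improved without losing its speed?
2. How many bits suffice for a convex set in any dimension?
3. How many bits does every generator need?

The last two answers together form our main result. Consider convex sets in $[0,1]^d$ of volume at least $(2d)^{-d}$, and directories of $b\ge c\,d^{9+d/2}$ bits, where $c$ is an absolute constant. The best possible covers $C$ satisfy, in the worst case,

$$\log\frac{|C|}{|A|}=\frac d2\,b^{-2/(d-1)}\,e^{O(\log d/d)},\tag{1}$$

uniformly in $b$ and $d\ge2$. In the plane, $n^{-1/2}$ is thus replaced by $b^{-2}$. As $d\to\infty$, even the coefficient $1/2$ is exact. The generator behind (1) comes with no bound on its arithmetic time or working space. The generator of Section 2 takes bounded expected time per iteration and has the same exponent, but its constants depend on $d$.

For fixed $d$, the exponent in (1) can be read from the entropy bounds of Dudley (1974) and Bronshtein (1976). Polygonal envelopes with quadratic error are standard in the plane (Leydold, 2000). Arya, da Fonseca and Mount (2017) and Abdelkader and Mount (2026) answer $\varepsilon$-approximate membership queries for convex sets in fixed dimension with $O(\varepsilon^{-(d-1)/2})$ real numbers and logarithmic time.

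For growing $d$, the strongest earlier bound known to us is that of Naszódi, Nazarov and Ryabogin (2020); see also Arya, da Fonseca and Mount (2023). If $A$ has its centroid at the origin, they find a polytope between $(1-\delta)A$ and $A$ with $e^{O(d)}\delta^{-(d-1)/2}$ vertices. Put

$$\Phi=\left(\frac d{2\lambda}\right)^{(d-1)/2}.$$

Their result yields the volume ratio $e^\lambda$ with $e^{O(d)}\Phi$ real numbers. We need $O(d^9\Phi)$ bits, and we show that no representation of any kind can do with fewer than $\Phi/(144d^2)-1$.

The coefficient $d/2$ is familiar from polytopes inscribed in a ball (Müller, 1990; see Gorodzha, Hoehner and Kur, 2026, for recent work), and the ball is the worst case for inscribed polytopes (Macbeath, 1951). An inscribed polytope of nearly full volume does not, however, supply the cover that rejection requires.

Our model is as follows. A *$b$-bit generator* for a class of sets assigns to each member $A$ a directory $D(A)\in\{0,1\}^b$. One algorithm, common to the class, reads the directory and returns a point that is exactly uniform on $A$. It may depend on $d$ and on the accuracy parameters, but it learns about $A$ only from the directory and from tests "$x\in A$" at points of its choice. Real arithmetic, truncation, table look-ups and uniform variates have unit cost. The set-up of the directory is not counted. A *$b$-bit cover* assigns directories in the same way, and a Borel set $C_D$ to each string $D$, so that $A\subseteq C_{D(A)}$.

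Constants in $O(\cdot)$ are absolute, and those in $O_d(\cdot)$ depend on $d$ only. The recurring symbols are these:

| Symbol | Meaning |
|---|---|
| $H$, $B$ | the cube $[0,1]^d$ and the closed unit ball, $d\ge2$ |
| $\lvert A\rvert$, $\lVert x\rVert$ | volume, Euclidean norm |
| $G$, $C$ | stored sets with $G\subseteq A\subseteq C$ |
| $C_n$ | grid cover of $A$ |
| $k$, $l$ | numbers of good and bad cubes |
| $s$, $a$ | side and volume of a grid cube |
| $b$ | length of the directory in bits |
| $T$ | number of tests made for one returned point |

## 2. A Fast Generator for Compact Sets

Divide $H$ into cubes of side $s$. As in Devroye (1986a), a cube is *good* if it lies in $A$, and *bad* if it meets $A$ without being good. To each bad cube we attach a table. The tables describe sets $G\subseteq A\subseteq C\subseteq C_n$, which are used as follows.

```
REPEAT
    Pick one of the k+l cubes at random, and X uniformly in it.
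    IF the cube is good THEN Accept ← true
    ELSE IF X ∈ G THEN Accept ← true
    ELSE IF X ∉ C THEN Accept ← false
    ELSE Accept ← [X ∈ A]      (the only test)
UNTIL Accept
RETURN X
```

The output is uniform on $A$, and Wald's identity gives $\mathbf E(T)=|C\setminus G|/|A|$.

Call a set *regular* if it or its complement is a possibly empty union of open balls of radius $s$. Complements of such unions are known as $s$-convex sets (see Cuevas, Fraiman and Pateiro-López, 2012). For a bad cube $Q$, take the infimum of $|Q\cap(V\setminus U)|$ over all regular $U,V$ with $Q\cap U\subseteq Q\cap A\subseteq V$. Let $\Delta$ be the sum of these infima over the bad cubes.

The choice $U=\emptyset$, $V=R^d$ shows that $\Delta\le la$, which is the volume on which the plain grid method makes tests. For convex $A$ we have $\Delta=0$, because an open halfspace is a union of open balls of radius $s$.

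**Theorem 1:**

*Let $A\subseteq H$ be compact with $|A|>0$, and let $m\ge1$. Tables of $O_d(m)$ bits per bad cube can be chosen so that*

$$\frac{|C|}{|A|}-1\ \le\ \mathbf E(T)\ \le\ \frac{\Delta+la\,m^{-2/(d-1)}}{|A|}.$$

*Apart from the test, an iteration takes expected time $O_d(1)$, uniformly in $A$, $s$ and $m$.*

We first show how to store a convex function. The ingredients are the envelope of Moreau (1965), difference coding in the manner of Kolmogorov and Tikhomirov (1959), and a three-point search as in Agarwal et al. (2013).

**Lemma 1:**

*Let $f$ be convex and 1-Lipschitz on $R^{d-1}$, with $|f(0)|\le1$. For each integer $J\ge0$ there is a table of $O_d(2^{(d-1)J})$ bits from which, for $0\le j\le J$ and $x\in[-1,1]^{d-1}$, the value $f(x)$ can be computed with error $O_d(4^{-j})$ in time $O_d((j+1)^d)$.*

**Proof of Lemma 1:**

Put $F(y)=\min_z\{f(z)+\|z-y\|^2/2\}$. This function is convex and 1-Lipschitz, and $f-\frac12\le F\le f$. Also, $F(y)-\|y\|^2/2$ is concave, being an infimum of affine functions. For $x\in[-1,1]^{d-1}$,

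$$f(x)=\max_{y\in[-2,2]^{d-1}}\{F(y)-\|x-y\|^2/2\}.\tag{2}$$

Indeed, the choice $z=x$ bounds each term by $f(x)$, and equality holds when $y-x$ is a subgradient of $f$ at $x$.

Let $I_j$ denote multilinear interpolation on the grid of mesh $2^{-j}$ in $[-2,2]^{d-1}$. Jensen's inequality, applied to $F$ and to $F-\|y\|^2/2$, gives $0\le I_jF-F\le d\,4^{-j}/8$. At the grid points put $n_j(v)=\lfloor4^jF(v)\rfloor$, and let $F_j=4^{-j}I_jn_j$. Then $|F_j-F|=O_d(4^{-j})$.

Store the integers $n_0(v)$ and $n_j(v)-\lfloor4^jF_{j-1}(v)\rfloor$, $1\le j\le J$. They are all $O_d(1)$, so arrays of fixed width give the stated size. To obtain $F_j(y)$, follow nested grid cells containing $y$ and recover the values at their vertices level by level. This takes time $O_d(j+1)$.

It remains to evaluate (2). Let $\psi$ be concave and $O_d(1)$-Lipschitz on $[-2,2]$, with values available up to an error $\eta\ge4^{-j}$. Evaluate it at the three quarter points of the current interval.

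- If an outer value is more than $2\eta$ below the middle value, discard the end quarter on that side. By concavity, the maximum is unchanged.
- Otherwise, both true outer values are at least the true middle value minus $4\eta$. By concavity, the maximum exceeds the true middle value by at most $8\eta$. Return the computed middle value.

After $O_d(j+1)$ steps, $\psi$ varies by at most $\eta$ on the interval, and we stop in any case. So $\max\psi$ is found within $9\eta$.

Partial maxima of the function in (2) are again concave and $O_d(1)$-Lipschitz. Nesting the search over the $d-1$ coordinates therefore gives error $O_d(4^{-j})$ with $O_d((j+1)^{d-1})$ evaluations of $F_j$. ∎

**Proof of Theorem 1:**

Rescale so that $s=1$. Fix a bad cube $Q$ and a union of open unit balls, of which only those meeting $Q$ matter. Split their centers into $O_d(1)$ groups, each within distance $1/2$ of a point in fixed position relative to $Q$. Empty groups are flagged by one bit.

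Consider a nonempty group, and take its reference point as the origin. For a center $z$, put

$$g_z(x)=z\cdot x+\sqrt{(z\cdot x)^2+(1-\|z\|^2)\|x\|^2}.$$

Solving a quadratic inequality along each ray shows that, for $x\ne0$, we have $\|x-z\|<1$ exactly when $\|x\|^2<g_z(x)$. Each $g_z$ is a linear function plus a norm, and $0\le g_z(x)\le\frac32\|x\|$. Hence $g=\sup_zg_z$ is convex, positively homogeneous and $\frac32$-Lipschitz. The union of the balls in the group is

$$\{0\}\cup\{x:\|x\|^2<g(x)\}.$$

Apply Lemma 1 to the restrictions of $g/2$ to the $2d$ hyperplanes $x_i=\pm1$. By homogeneity, level $j$ gives $g(x)$ within $O_d(4^{-j})\|x\|$. This settles membership of $x\neq0$ unless

$$\bigl|\,\|x\|-g(x/\|x\|)\,\bigr|=O_d(4^{-j}).$$

In polar coordinates, these exceptional points are seen to have volume $O_d(4^{-j})$.

Combine the groups, and take the complement if necessary. For every regular set we obtain a level-$j$ procedure on $Q$ that answers "in", "out" or "undecided". It is never wrong, it takes time $O_d((j+1)^d)$, and it is undecided on a fraction $O_d(4^{-j})$ of $Q$. As in the series method (Devroye, 1986b), run the levels $0,1,\dots,J$ in turn and stop at the first decision. For a uniform point in $Q$, the expected time is

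$$O_d\Bigl(\sum_{j\ge0}(j+1)^d4^{-j}\Bigr)=O_d(1).$$

Now choose $U,V$ within $\frac12m^{-2/(d-1)}$ of the infimum for $Q$. Put into $G$ the points of $Q$ declared to be in $U$. Put into $C$ those not declared to be out of $V$. Good cubes go into both sets, so that $G\subseteq A\subseteq C\subseteq C_n$.

Up to cube boundaries, a point of $Q\cap(C\setminus G)$ lies in $V\setminus U$ or in one of the two sets left undecided at level $J$. We can make these two sets have total volume at most $\frac12m^{-2/(d-1)}$ with $2^{(d-1)J}=O_d(m)$. Summing over the bad cubes and undoing the scaling gives $|C\setminus G|\le\Delta+la\,m^{-2/(d-1)}$. ∎

For a convex set, take $s=1$. Then $O_d(m)$ bits give $\mathbf E(T)\le m^{-2/(d-1)}/|A|$. For another example, let $A$ be the unit square minus a fixed family of open discs of radii at least $s$, as in the circle avoidance problem. Again $\Delta=0$, so $O(m/s^2)$ bits give $\mathbf E(T)\le m^{-2}/|A|$, however many discs there are.

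The loop is still executed $|C_n|/|A|$ times on average, although points outside $C$ cost no test. To bring this number close to one, draw the candidates from the directory of a finer grid, and consult the tables only in its bad cubes. Per returned point, neither the expected number of tests nor the expected time spent in the tables increases. Thus, for a convex set in the plane, adding $O(n)$ bits to the directory of an $n$-cell grid lowers the bound on $\mathbf E(T)$ from $8/(|A|\sqrt n)$ to $1/(|A|n^2)$.

## 3. Convex Sets in Arbitrary Dimension

To control the dependence on $d$, we let $C$ be a polytope and draw candidates from it directly.

```
REPEAT
    Generate X uniformly in C.
    IF X ∈ G THEN Accept ← true
    ELSE Accept ← [X ∈ A]
UNTIL Accept
RETURN X
```

Only $C$ will be stored, and $G$ will consist of the points that lie deep enough in $C$. For a convex body $P$ (a compact convex set of positive volume), depth is measured by the regions of Macbeath (1952):

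$$M_P(x)=(P-x)\cap(x-P),\qquad u_P(x)=|M_P(x)|=(1_P*1_P)(2x).$$

We use three standard facts.

(A) The function $u_P$ is continuous, vanishes off the interior of $P$, and has mean value $2^{-d}|P|$ on $P$.

(B) The sets $\{u_P>t\}$, $t>0$, are convex, by the Brunn–Minkowski inequality.

(C) A closed halfspace containing $x$ contains a part of $P$ of volume at least $u_P(x)/2$, by the symmetry of $M_P(x)$.

We also use the theorem of John (1948): every convex body contains an ellipsoid whose $d$-fold dilation about its center contains the body.

**Theorem 2:**

*Let $d\ge2$ and $0<\lambda\le\log2$. Every convex body $A\subseteq H$ has a directory of*

$$O\bigl(d^9\Phi+d^2\log(1/|A|)\bigr)$$

*bits which, together with $d$ and $\lambda$, determines a polytope $C$ and a convex set $G$ with*

$$G\subseteq A\subseteq C,\qquad|C|\le e^\lambda|G|.$$

*The algorithm above makes at most $e^\lambda$ iterations on average, with $\mathbf E(T)\le e^\lambda-1$ and $\mathbf P(T=0)\ge e^{-\lambda}$.*

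The coefficient $1/2$ in (1) comes from a comparison with the ball. Riesz's rearrangement inequality states that, for sets of finite volume, $\int_{E_3}1_{E_1}*1_{E_2}$ does not decrease when each $E_i$ is replaced by the centered ball of the same volume (Lieb and Loss, 2001, Theorem 3.7). It was applied to convolutions of convex bodies by Kiener (1986); see also Haddad (2024).

**Lemma 2:**

*Let $P$ be a convex body, let $\sigma>0$, and define $\rho$ by $\rho^{d+1}=2d^2\sigma$. Let $p$ be the fraction of $P$ on which $u_P\le\sigma|P|$. Then $p\le5d\,\sigma^{2/(d+1)}$. If $\rho\le1$, we also have*

$$(1-1/d)\,p\le1-(1-\rho^2)^{d/2}.$$

**Proof of Lemma 2:**

Scale so that $|P|=|B|$, and assume $p>0$. Let $W=\{x\in P:u_P(x)\le\sigma|P|\}$, and let $B'$ be the centered ball of volume $(1-p)|B|$. Riesz's inequality gives $\int_{P\setminus W}u_P\le\int_{B'}u_B$. The total integrals agree by (A), so

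$$\int_{B\setminus B'}u_B\le\int_Wu_P\le\sigma|B|\,|B\setminus B'|.$$

By Markov's inequality, $u_B\le d\sigma|B|$ on a fraction at least $(1-1/d)p$ of $B$.

If $\|x\|=r\le1$, then $M_B(x)$ contains a double cone with base radius $\sqrt{1-r^2}$ and half-height $1-r\ge(1-r^2)/2$. The unit ball of $R^{d-1}$ has volume at least $|B|/2$. Therefore

$$u_B(x)\ge\frac{|B|}{2d}(1-r^2)^{(d+1)/2}.$$

So $u_B(x)\le d\sigma|B|$ forces $r^2\ge1-\rho^2$, which proves the second assertion.

It follows that $p\le d\rho^2$, and this is trivially true when $\rho>1$. Since $2d^2\le5^{(d+1)/2}$, the first assertion follows as well. ∎

In the next proof, cuts are counted by the volume they remove, as in Schütt (1998). Caps are compared as in the cap covering method (Bárány and Larman, 1988). Coordinates are rounded relative to a parent in a tree, a device used for point sets by Indyk and Wagner (2017). The packing bound for caps loses a factor $(2d)^d$, and the proof is arranged so that only the logarithm of this factor enters the storage.

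**Proof of Theorem 2:**

Put

$$\rho^2=\frac{2\lambda}d\Bigl(1-\frac1d\Bigr)^3,\qquad\tau=\frac{\rho^{d+1}}{8d^2},\qquad\gamma=\frac{d-1}{d+1}\ge\frac13.$$

Since $x(1-x)^3\le27/256$ on $[0,1]$, we have $\rho<1/2$. Since $(1-1/d)^{d-1}\ge1/e$, we have $\rho^{-(d-1)}\le e^{3/2}\Phi$. Thus

$$4\tau<2^{-d},\qquad\tau^{-\gamma}=O(d^2\Phi).\tag{3}$$

Once $C$ has been constructed, we take

$$G=\{x:u_C(x)>4\tau|C|\}.$$

We check first that $|G|\ge e^{-\lambda}|C|$, whatever the convex body $C$ is. Let $\mu=\lambda(1-1/d)^2$. Then $\rho^2\le(2\mu/d)(1-\mu/d)\le1-e^{-2\mu/d}$. As $(1-e^{-x})/\sqrt x$ increases on $(0,1]$,

$$1-(1-\rho^2)^{d/2}\le1-e^{-\mu}\le(1-1/d)(1-e^{-\lambda}).$$

Lemma 2 with $\sigma=4\tau$ now gives the claim. It remains to find $C\supseteq A$ with a short description and with $G\subseteq A$.

*Step 1: Cutting.* Let $\tau_j=2^j\tau$, and let $J$ be the largest index with $\tau_J<1$. By John's theorem, $A$ lies in a parallelepiped of volume at most $d^{3d/2}|A|$. Start with its intersection with $H$, called $P$. Then $L=\log(|P|/|A|)$ is at most $d^2$, and this remains true as $P$ shrinks.

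Perform stages $j=J,J-1,\dots,0$. In stage $j$, as long as some closed halfspace containing $A$ excludes at least a fraction $\tau_j$ of the current $P$, intersect $P$ with it. Each cut lowers $L$ by at least $\tau_j$.

Through each $x\in P\setminus A$ there is a hyperplane with $A$ on one side. Hence, by (C), at the end of stage $j$,

$$u_P(x)<2\tau_j|P|\qquad\text{for all }x\in P\setminus A.\tag{4}$$

Treating the cases $|A|/|P|\ge\frac12$ and $|A|/|P|<\frac12$ separately, we see that $L\le2d^2(1-|A|/|P|)$. By (4) and Lemma 2, stage $j<J$ therefore starts with

$$L\le10d^3(4\tau_j)^{2/(d+1)}.$$

This also holds for $j=J$, since $4\tau_J>1$. So stage $j$ makes at most $30d^3\tau_j^{-\gamma}$ cuts. Summing and using (3), we find that the final polytope has $N=O(d^5\Phi)$ facets. From now on $P$ is this polytope, and $t=\tau|P|$.

*Step 2: A tree of caps.* For a unit vector $\theta$, let $h_\theta(x)=\max_{y\in P}\theta\cdot y-\theta\cdot x$. For $0\le j\le J+1$, let

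$$K(\theta,j)=\{x\in P:h_\theta(x)\le w(\theta,j)\}$$

be the cap of volume $\min(1,\tau_j)|P|$, with the width $w(\theta,j)$ taken minimal. If $K$ is such a cap, $w$ is its width, and $v\in P$ has $h_\theta(v)=0$, convexity gives

$$\{x\in P:h_\theta(x)\le\kappa w\}\subseteq v+\kappa(K-v)\qquad(\kappa\ge1).\tag{5}$$

Let $V(w)$ be the fraction of $P$ on which $h_\theta\le w$. By the Brunn–Minkowski inequality, $\varphi=1-(1-V)^{1/d}$ is convex on $[0,\max_Ph_\theta]$. Moreover $\varphi(0)=0$ and $V/d\le\varphi\le V$. Since $\varphi(w)/w$ is nondecreasing,

$$w(\theta,j+1)\le2d\,w(\theta,j).\tag{6}$$

For each cap $K$, fix an affine map $\Lambda_K$ with $\Lambda_K(B)\subseteq K\subseteq\Lambda_K(dB)$. Write $\Lambda_K(B)=z_K+E_K$, with $E_K$ centered at the origin. Then

$$2E_K\subseteq K-K\subseteq2dE_K.\tag{7}$$

Call $z_K+\frac12E_K$ the *core* of $K$. Its volume is at least $(2d)^{-d}|K|$. For $x$ in the core,

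$$\tfrac12E_K\subseteq M_P(x)\subseteq2dE_K.\tag{8}$$

The first inclusion is immediate. For the second, let $y\in M_P(x)$. Both points $x\pm y$ lie in $P$ and have $h_\theta\le2w$. So $2y\in2(K-K)$ by (5), and (7) applies.

The nodes of level $0$ are the $N$ caps $K(\theta,0)$, where $\theta$ runs through the outer facet normals of $P$. Given the nodes $K=K(\theta,j)$ of level $j\le J$, form their enlargements $K^+=K(\theta,j+1)$. Keep a maximal subfamily with pairwise disjoint cores as the nodes of level $j+1$. As the parent of $K$, choose a kept cap $K'$ whose core meets that of $K^+$. Level $J+1$ consists of the single root $P$.

By (5)–(7), $E_K\subseteq dE_{K^+}$ and $E_{K^+}\subseteq2d^2E_K$. By (8), each of $E_{K^+}$ and $E_{K'}$ lies in $4d$ times the other. If $x$ belongs to both cores, then $z_K-x\in K^+-K^+$ and $x-z_{K'}\in\frac12E_{K'}$. Consequently

$$E_K\subseteq4d^2E_{K'},\qquad E_{K'}\subseteq8d^3E_K,\qquad z_K-z_{K'}\in9d^2E_{K'}.\tag{9}$$

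No level has more than $N$ nodes. For $1\le j\le J$, the cores of level $j$ are disjoint, and by (C) they lie in the part of $P$ where $u_P\le2\tau_j|P|$. By Lemma 2, their number is at most

$$10d\,(2d)^d\,\tau^{-\gamma}\,2^{-j/3}.$$

Use the bound $N$ for $j\le3d\log_2(2d)$ and the last bound for larger $j$. The tree has $O(Nd\log d+d\tau^{-\gamma})=O(\Phi\,d^6\log d)$ nodes.

*Step 3: The directory.* The shape of the tree takes two bits per node. Regard affine maps as $(d+1)\times(d+1)$ matrices, with the operator norm. Working down from the root, we describe affine maps $S_K$ such that

$$\|\Lambda_K^{-1}S_K-I\|\le\tfrac14.\tag{10}$$

Suppose this has been done for the parent $K'$ of $K$. By (9) and (10), the matrix $Y=S_{K'}^{-1}\Lambda_K$ and its inverse have norm $d^{O(1)}$. Rounding the entries of its first $d$ rows to $O(\log d)$ bits gives $\tilde Y$ with $\|Y^{-1}\tilde Y-I\|\le\frac14$. Store $\tilde Y$ and put $S_K=S_{K'}\tilde Y$. Then $\Lambda_K^{-1}S_K=Y^{-1}\tilde Y$, so (10) holds for $K$. In particular, rounding errors do not accumulate.

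For the root, round $\Lambda_P$ itself. The semi-axes of $E_P$ are at most $\sqrt d$, and their product is at least $(2d)^{-d}|A|$. Hence $\Lambda_P$ and its inverse have norm at most $d^{O(d)}/|A|$. A self-delimiting code of $O(d^3\log d+d^2\log(1/|A|))$ bits is enough.

Next consider a leaf $K=K(\theta,0)$. Put $h=h_\theta/w(\theta,0)$, and use the coordinates $y=S_K^{-1}x$. From (10),

$$S_K(B/2)\subseteq K\subseteq S_K(2dB).$$

Since $0\le h\le1$ on $K$, the coefficients of $h$ as an affine function of $y$ are at most $1$ in absolute value. By (5) with $\kappa=\max(1,h(x))$, we have $\|y\|\le6d(1+h(x))$ for all $x\in P$.

Let $\xi=1/(20d)$. Storing the coefficients to $O(\log d)$ bits gives an affine function $h^\circ$ with $|h^\circ-h|\le\xi(1+h)$ on $P$. Then $\tilde h=(h^\circ+\xi)/(1-\xi)$ satisfies

$$0\le\tilde h-h\le\frac{1+h}{8d}\qquad\text{on }P.\tag{11}$$

Number the leaves $1,\dots,N$. We have $P=\bigcap_i\{h_i\ge0\}$, and we define

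$$C=H\cap\bigcap_i\{\tilde h_i\ge0\}.$$

By (11), $C\supseteq P\supseteq A$. Each node other than the root costs $O(d^2\log d)$ bits. As $\Phi\ge1$ and $\log^2d=O(d)$, the directory has the stated length.

*Step 4: $G$ lies in $A$.* We claim that

$$u_P(x)=2t\quad\text{implies}\quad u_C(x)\le4t.\tag{12}$$

Let $u_P(x)=2t$. Then $h_i(x)\ge1$ for all $i$, for otherwise $x$ would lie in a cap of volume less than $t$, contrary to (C). With $\zeta=1/(4d)$, (11) gives $\tilde h_i(x)\le(1+\zeta)h_i(x)$.

Let $y$ be a boundary point of

$$M_P(x)=\{y:|\nabla h_i\cdot y|\le h_i(x)\text{ for all }i\},$$

and choose $i$ for which equality holds. The affine function $\tilde h_i-h_i$ is nonnegative at $x\pm y$, so

$$|\nabla(\tilde h_i-h_i)\cdot y|\le(\tilde h_i-h_i)(x)\le\zeta h_i(x).$$

It follows that

$$|\nabla\tilde h_i\cdot y|\ge(1-\zeta)h_i(x)\ge\frac{1-\zeta}{1+\zeta}\,\tilde h_i(x).$$

Hence $M_C(x)\subseteq\frac{1+\zeta}{1-\zeta}M_P(x)$. Since $\bigl(\frac{1+\zeta}{1-\zeta}\bigr)^d\le e^{4/7}<2$, this proves (12).

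The set $G'=\{u_C>4t\}$ is convex, and it contains $G$ because $|C|\ge|P|$. By (A) and (3), some point $z$ has $u_P(z)>4t$, and then $z\in G'$. By (12), the continuous function $u_P$ never equals $2t$ on $G'$. It therefore exceeds $2t$ throughout $G'$. So $G'\subseteq P$, and (4) with $j=0$ gives $G'\subseteq A$.

Finally, a point of $C$ can be generated from a triangulation, and $u_C(X)$ is the volume of a known polytope. Neither operation needs a test. The expected number of iterations is $|C|/|A|$, while $\mathbf E(T)=|C\setminus G|/|A|$ and $\mathbf P(T=0)=|G|/|C|$. ∎

## 4. Lower Bounds and the Trade-off

Let $\mathcal K_d$ be the class of convex bodies in $H$ with volume at least $(2d)^{-d}$. On this class, Theorem 2 uses at most $c\,d^9\Phi$ bits, for an absolute constant $c\ge1$. The next theorem shows that only the power of $d$ can be improved. It applies to all generators, including those that choose their tests adaptively or do not use rejection.

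**Theorem 3:**

*Let $d\ge2$ and $0<\lambda\le\log2$. Suppose that either*

(i) *a $b$-bit cover satisfies $|C_{D(A)}|\le e^\lambda|A|$ for all $A\in\mathcal K_d$, or*

(ii) *a $b$-bit generator satisfies $\mathbf P(T=0)\ge e^{-\lambda}$ for all $A\in\mathcal K_d$.*

*Then*

$$b\ge\frac{\Phi}{144d^2}-1.$$

**Proof of Theorem 3:**

Change coordinates so that $B$ is the ball inscribed in $H$, and normalize volume by $|B|=1$. Define $r$, $q$ and $\beta$ by

$$r^d=1-q=e^{-\lambda(1+1/d)},\qquad\beta=\frac1{12d}.$$

Every convex body between $rB$ and $B$ belongs to $\mathcal K_d$, since its original volume is at least $r^dd^{-d/2}\ge(2d)^{-d}$. From $q\le3\lambda/2$ we get $2q\beta\le\lambda/(4d)\le e^{-\lambda}(1-e^{-\lambda/d})$. Hence

$$1-q+q\beta\le e^{-\lambda}-q\beta<e^{-\lambda}(1-q\beta).\tag{13}$$

Give the unit sphere its uniform probability measure. For a unit vector $\theta$, the solid cap $\{x\in B:x\cdot\theta\ge r\}$ lies in the half-ball of radius $\sqrt{1-r^2}$ with the same base. Surface area is monotone for convex bodies, so the spherical cap $\{u:u\cdot\theta>r\}$ has measure at most

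$$\tfrac12(1-r^2)^{(d-1)/2}\le\tfrac12\Bigl(\frac{2\lambda}d\Bigl(1+\frac1d\Bigr)\Bigr)^{(d-1)/2}\le\frac1\Phi.$$

Put $N=\lfloor\beta\Phi\rfloor$. Any $N$ such spherical caps have total measure at most $\beta$.

Assume that the conclusion fails, so that $b<\beta N$. In each case below, we associate a set $\Omega_D$ of directions with every string $D$ in use. Since $2^b(1-\beta)^N<1$, a random choice shows that there are directions $\theta_1,\dots,\theta_N$ that hit every $\Omega_D$ of measure greater than $\beta$.

In case (i), let $\Omega_D$ consist of the $\theta$ for which $[0,\theta]\setminus C_D$ has positive length. Take

$$A=\operatorname{conv}(rB\cup\{\theta_1,\dots,\theta_N\}),\qquad D=D(A).$$

As $C_D\supseteq A$, no $\theta_i$ lies in $\Omega_D$, which therefore has measure at most $\beta$. Also $C_D\supseteq rB$. Thus $|C_D|\ge1-q\beta$.

On the other hand, if $x\in A$ and $\|x\|>r$, then $\theta_i\cdot x/\|x\|>r$ for some $i$. So $A$ extends beyond $rB$ only in the directions of $N$ spherical caps, and $|A|\le1-q+q\beta$. By (13), this contradicts (i).

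In case (ii), let $\nu_D(E)$ be the probability that the algorithm, run on $D$, returns a point of $E$ without making a test. This measure depends on $D$ only. For every $A$ with directory $D$, exactness gives $\nu_D(E)\le|E\cap A|/|A|$. Hence $\nu_D$ has a density. If $G_D$ is the set where this density is positive, then for every such $A$,

$$|G_D\setminus A|=0,\qquad\mathbf P(T=0)\le|G_D|/|A|.\tag{14}$$

Let $\Omega_D$ be the open set of $\theta$ for which $G_D\cap\{x:x\cdot\theta>r\}$ has positive volume. Take

$$A=\{x\in B:x\cdot\theta_i\le r\text{ for all }i\},\qquad D=D(A).$$

By (14), no $\theta_i$ lies in $\Omega_D$, so $\Omega_D$ has measure at most $\beta$. Every Lebesgue density point $x$ of $G_D$ with $\|x\|>r$ has $x/\|x\|\in\Omega_D$. Since $G_D\subseteq B$ up to a null set, it follows that $|G_D|\le1-q+q\beta$.

The points of $B\setminus A$ lie outside $rB$, in the directions of $N$ spherical caps. So $|A|\ge1-q\beta$. By (13) and (14), this contradicts (ii). ∎

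Relation (14) also shows why Theorem 1 needs a term that depends on the shape of $A$. Consider any $b$-bit generator for all compact subsets of $H$ of volume at least $1/2$. For each $G_D$ of positive volume, remove from $H$ a tiny open ball around one of its density points. On the remaining compact set, the generator makes a test with probability one.

We can now solve for the accuracy in terms of the storage. Let $\lambda(d,b)$ be the infimum, over all $b$-bit covers, of $\sup_{A\in\mathcal K_d}\log(|C_{D(A)}|/|A|)$. Let $\varepsilon(d,b)$ be the infimum, over all $b$-bit generators, of $\sup_{A\in\mathcal K_d}\mathbf E(T)$.

**Theorem 4:**

*Let $\lambda_0=\frac d2\,b^{-2/(d-1)}$. Uniformly in $d\ge2$ and $b\ge c\,d^{9+d/2}$,*

$$\lambda(d,b)=\lambda_0\,e^{O(\log d/d)},\qquad\varepsilon(d,b)=\lambda_0\,e^{O(\lambda_0+\log d/d)}.$$

**Proof of Theorem 4:**

Put $\lambda_1=\lambda_0(c\,d^9)^{2/(d-1)}$ and $\lambda_2=\lambda_0(432d^2)^{-2/(d-1)}$. Both are of the form $\lambda_0e^{O(\log d/d)}$, and the condition on $b$ gives $\lambda_2\le\lambda_1\le\frac12$.

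For $\lambda=\lambda_1$ we have $c\,d^9\Phi=b$, so Theorem 2 applies. For $\lambda=\lambda_2$ we have $\Phi/(144d^2)-1=3b-1>b$, so neither hypothesis of Theorem 3 can hold. Since $\mathbf E(T)\ge1-\mathbf P(T=0)$,

$$\lambda_2\le\lambda(d,b)\le\lambda_1,\qquad1-e^{-\lambda_2}\le\varepsilon(d,b)\le e^{\lambda_1}-1.$$

Now use $1-e^{-x}\ge xe^{-x}$ and $e^x-1\le xe^x$. ∎

Two questions are left open. The factor in front of $\Phi$ is only located between the orders $d^{-2}$ and $d^9$. Also, we do not know whether the storage of Theorem 2 and the bounded time per iteration of Theorem 1 can be achieved by one generator.
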